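# ONE MARTINGALE, ONE SAMPLER: A SHORT PROOF OF THE SAMPLING COST OF NOISY SCORES

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of noisy score queries needed to sample a weakly perturbed product distribution passes through three regimes as precision grows. Anonymous (2026) proved this for Fourier and spatial families observed at a shared smoothing scale. We give a short, self-contained proof of the full theorem, including adaptive queries and random stopping. The posterior of the hidden signs remains a product measure, so one bounded multi-affine test can be evaluated exactly under both the target and the sampler. The test forces the posterior mean to move, and one martingale estimate then yields all three lower bounds. One sampler with explicit parameters attains them. The constants are uniform in the spacing of the scales, so the same proof gives the separation between Blackwell-equivalent targets and determines its order at every spacing.

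## 1 Introduction

A score query returns a whole vector, but at any one smoothing scale few of its entries may rise above the observation noise. How many such queries does one accurate sample require?

Lower bounds for smoothed scores are known under global error guarantees and under finite-bit communication (Xun & Price, 2026; Liu, 2026). Anonymous (2026), cited below as [A], answered the question for Gaussian observation noise. A hidden sign vector $\Theta$ selects a target $P_\Theta$, whose convolution with $\mathcal N(0,\sigma^2I_d)$ has density $p_{\Theta,\sigma}$. A query $(x_t,\sigma_t,b_t)$, with $x_t\in\mathbb R^d$, $\sigma_t>0$ and $0<b_t\le B$, returns

$$Y_t=\sigma_t\nabla\log p_{\Theta,\sigma_t}(x_t)+b_t^{-1/2}\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I_d).\tag{1}$$

For perturbations of size $\alpha/\sqrt d$, Theorem 1 of [A] shows that the optimal expected cost has order $d/B$, then $d/\sqrt B$, then $\alpha\sqrt{d/\ell_B}$, where $\ell_B$ grows logarithmically in $B$. Theorem 3 of [A] shows that statistically equivalent targets can have different costs.

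The converse in [A] uses two tanh witnesses, each analyzed by interpolation and sequential symmetrization. It also needs a TV hybrid bound, a stopped KL chain rule, and three summation envelopes for each family. The upper bound joins three samplers and inverts family-specific precision thresholds. We shorten this route in three ways.

- **One witness and one martingale give the converse.** Expectations of the witness are computed by substitution. No divergence between transcript laws is needed (Section 3).
- **One sampler covers every precision.** It uses the same explicit blocks as the converse, and its error follows from an orthogonal expansion (Section 4).
- **One exponential envelope covers both families and every spacing.** The layout comparison becomes a special case of the main theorem and no longer needs a spacing condition (Section 5).

The main observation is that a polynomial that is affine in each variable commutes with expectation under a product measure. The problem has two product measures: the target sample given the parameter, and the parameter given the transcript. A witness of this form can use both.

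We keep from [A] the score formulas, the idea of testing first within and then across blocks, and the design of the sampler.

## 2 Model and the complexity theorem

Fix $q>1$. For an integer spacing $G\ge1$, put $g=q^G$ and $r_j=qg^{j-1}$ for $j\in[d]$. The setting of [A, Theorem 1] is $G=1$. For $\theta\in\{\pm1\}^d$, the target is

$$P_\theta=\bigotimes_{j=1}^d(1+\varepsilon\theta_jh_j)\,\mu_j,\qquad \varepsilon=\frac{\alpha}{\sqrt d}\le\frac14,\qquad 0<\alpha\le1,$$

with one of the following choices:

$$\begin{aligned}
\text{Fourier:}\quad&\mu_j=\mathcal N(0,1),&&h_j(x)=\cos(r_jx)-e^{-r_j^2/2};\\
\text{spatial:}\quad&\mu_j=\tfrac12\mathcal N(r_j,r_j^2)+\tfrac12\mathcal N(-r_j,r_j^2),&&h_j(x)=\tanh(x/r_j).
\end{aligned}$$

For some $v=v(q)>0$, both families satisfy

$$\int h_j\,d\mu_j=0,\qquad |h_j|\le2,\qquad v\le v_j:=\int h_j^2\,d\mu_j\le1.\tag{2}$$

Indeed, $v_j=(1-e^{-r_j^2})^2/2$ in the Fourier family, and $v_j$ is a positive absolute constant in the spatial family.

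Smoothing preserves products, so score coordinate $j$ depends on $\theta$ only through $\theta_j$. Hence there are known functions $c_j,\Delta_j$ with

$$\sigma\,\partial_j\log p_{\theta,\sigma}(x)=c_j(x,\sigma)+\theta_j\Delta_j(x,\sigma).\tag{3}$$

A protocol uses a random seed and past responses to choose each query and to decide when to stop. After $T<\infty$ calls it outputs a sample $X$, whose law under $\theta$ is $Q_\theta$. The parameter $\Theta$ is uniform, and the parameter, seed and noises are independent. The protocol is *accurate* if

$$2^{-d}\sum_\theta\mathrm{TV}(Q_\theta,P_\theta)\le\kappa\alpha.$$

Let $T^*$ be the infimum of $\mathbb ET$ over accurate protocols. Subscripts on $\asymp$, $\lesssim$ and $\gtrsim$ list the only quantities on which the implied constants depend. Set

$$a=\tfrac12\sqrt{1-q^{-2}},\qquad \kappa_0=v/200,\qquad \ell_B=\min\{d,\;1+G^{-1}\log(1+\varepsilon\sqrt B)\}.$$

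**Theorem 1** (Query complexity at every precision). *For either family, every $0<\kappa<\kappa_0$, every $B>0$, and all $d,\alpha,G$ as above,*

$$T^*\asymp_{q,\kappa}\begin{cases}d/B,&B\le 16a^{-2},\\ d/\sqrt B,&16a^{-2}<B\le a^{-2}\varepsilon^{-2},\\ \alpha\sqrt{d/\ell_B},&B>a^{-2}\varepsilon^{-2}.\end{cases}$$

*The three rates are attained nonadaptively by repetition, coordinate thinning and block activation, respectively, with TV error at most $\kappa\alpha$ for every $\theta$.*

At $G=1$ this is [A, Theorem 1], whose thresholds can therefore be taken to be $b_1=a^{-2}$ and $b_0=16b_1$.

**One formula for the three rates.** Define

$$z=a\varepsilon\sqrt B,\qquad w=\min\{1,z\},\qquad L=\min\{d,\;1+\lfloor\log_g\max\{1,z\}\rfloor\}.$$

Split $[d]$ into $M=\lceil d/L\rceil$ consecutive blocks $I_1,\dots,I_M$ of length $L$, the last possibly shorter. These definitions give

$$d\le ML\le2d,\qquad zg^{1-L}\ge w,\qquad z<g^L\ \text{ unless } M=1.\tag{4}$$

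Sections 3 and 4 prove

$$T^*\asymp_{q,\kappa}\frac dB+\frac{\alpha\sqrt M}{w}.\tag{5}$$

This implies the stated rates. In the first two regimes $z\le1$, so $M=d$ and the right side equals $d/B+d/(a\sqrt B)$. In the third, $w=1$ and $d/B\le\alpha^2\le\alpha\sqrt M$, so the right side has order $\alpha\sqrt{d/L}$. There $z\le1+\varepsilon\sqrt B\le2z/a$, which gives $L\asymp_q\ell_B$.

## 3 Posterior displacement and query lower bounds

Fix an accurate protocol, and include the randomness of its output step in the seed. Let $\mathcal F_t$ be generated by the seed and the first $\min\{t,T\}$ responses. Then $X$ is $\mathcal F_T$-measurable and $\{t\le T\}\in\mathcal F_{t-1}$. We follow the bounded martingale

$$m_t=\mathbb E[\Theta\mid\mathcal F_t],\qquad m_0=0,$$

whose increments $\eta_t=m_t-m_{t-1}$ vanish for $t>T$. The three lemmas of this section are proved in Appendices A–C.

**Lemma 2** (Product posterior). *Given $\mathcal F_T$, the signs $\Theta_j$ are independent with means $m_{T,j}$. On $\{t\le T\}$,*

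$$\mathbb E[\eta_{t,j}^2\mid\mathcal F_{t-1}]\le4B\,\Delta_j(x_t,\sigma_t)^2.$$

**Displacement required by accuracy.** We measure the size of $u\in\mathbb R^d$ by the subadditive function

$$\Psi(u)=\sum_{r=1}^M\min\{1,\|u_{I_r}\|_2\}.$$

The witness is built from a complex Riesz product. For a vector $u$ with at most $N$ entries, all in $[-1,1]$, let

$$f_N(u)=\frac12\operatorname{Im}\prod_k\Big(1+\frac{\mathrm i\,u_k}{\sqrt N}\Big).$$

This polynomial is *multi-affine*, that is, affine in each entry.

**Lemma 3** (A bounded multi-affine test). *Put $\tau=\|u\|_1/\sqrt N$. Then $|f_N(u)|\le\min\{1,\tau\}$. If all entries are nonnegative and $\tau\le1$, then $f_N(u)\ge\tau/4$.*

For $u\in[-1,1]^d$, define

$$F(u)=f_M\big(f_L(u_{I_1}),\dots,f_L(u_{I_M})\big),\qquad W(\theta,x)=F\big((\theta_jh_j(x_j)/2)_{j\le d}\big).$$

Lemma 3 and Cauchy–Schwarz give $|F|\le1$ and $|F|\le\Psi/\sqrt M$. The blocks are disjoint, so $F$ is multi-affine. Thus $\mathbb EF(U)=F(\mathbb EU)$ whenever $U$ has independent entries. We use this identity twice.

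Under $P_\theta$, the entries $\theta_jh_j(x_j)/2$ are independent with means $\varepsilon v_j/2\ge0$. At these means the lower bound in Lemma 3 applies at both levels, since the inner values of $\tau$ are at most $\varepsilon\sqrt L\le1$ and the outer value is at most $\varepsilon d/\sqrt{ML}\le1$. Therefore

$$\mathbb E_{P_\theta}W(\theta,\cdot)=F\big((\varepsilon v_j/2)_j\big)\ge\frac1{16}\cdot\frac{\varepsilon vd}{2\sqrt{ML}}\ge\frac{v\alpha}{32\sqrt2}\ge4\kappa_0\alpha.$$

Replacing $P_\theta$ by $Q_\theta$ loses at most $2\kappa\alpha$ on average, so $\mathbb EW(\Theta,X)\ge2\kappa_0\alpha$.

Given $\mathcal F_T$, the output is fixed and the signs are independent. Since $|h_j|\le2$,

$$\mathbb E[W(\Theta,X)\mid\mathcal F_T]=F\big((m_{T,j}h_j(X_j)/2)_j\big)\le\Psi(m_T)/\sqrt M.$$

Together, the two evaluations give

$$\mathbb E\Psi(m_T)\ge2\kappa_0\,\alpha\sqrt M.\tag{6}$$

**Displacement available from one scale.** Beyond (2) and (3), the proof uses only the following property of the two families.

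**Lemma 4** (Exponential envelope).

1. *For each $\sigma>0$ there is a real $k=k(\sigma)$ such that $|\Delta_j(x,\sigma)|\le2\varepsilon g^{-|j-k|}$ for all $x$ and $j$.*
2. *For each $k\in[d]$ there is a pair $(x,\sigma)$ such that $\Delta_j(x,\sigma)\ge a\varepsilon g^{j-k}$ for all $j\le k$.*

With $k_t=k(\sigma_t)$, Lemmas 2 and 4 give

$$\mathbb E[\eta_{t,j}^2\mid\mathcal F_{t-1}]^{1/2}\le\frac{4z}{a}\,g^{-|j-k_t|}\qquad\text{on }\{t\le T\}.\tag{7}$$

The geometric series below have ratio at most $1/q$, so their bounds do not depend on $G$.

**From displacement to query cost.** First, $\Psi(u)\le\sqrt M\|u\|_2$. By (6), orthogonality of martingale increments, and (7),

$$(2\kappa_0\alpha)^2\le\mathbb E\|m_T\|_2^2=\sum_{t\ge1}\mathbb E\|\eta_t\|_2^2\lesssim_q\varepsilon^2B\,\mathbb ET.$$

Hence $\mathbb ET\gtrsim_q d/B$.

Second, we claim that $\mathbb E[\Psi(\eta_t)\mid\mathcal F_{t-1}]\lesssim_q w$ on $\{t\le T\}$. If $z\le1$, use $\Psi(\eta_t)\le\|\eta_t\|_1$ and sum (7). If $z>1$ and $M=1$, use $\Psi\le1$. Otherwise $1<z<g^L$ by (4). The indices with $|j-k_t|<L$ meet at most three blocks, and each block contributes at most one. Bounding the other blocks by their $\ell_1$ norms gives

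$$\mathbb E[\Psi(\eta_t)\mid\mathcal F_{t-1}]\le3+\frac{4z}a\sum_{j:\,|j-k_t|\ge L}g^{-|j-k_t|}\lesssim_q1+zg^{-L}\le2.$$

This proves the claim. By (6) and subadditivity,

$$2\kappa_0\,\alpha\sqrt M\le\mathbb E\sum_{t\le T}\Psi(\eta_t)\lesssim_q w\,\mathbb ET.$$

The lower bound in (5) follows.

## 4 One sampler for all precision regimes

Choose an amplitude, an activation probability and a repetition count:

$$s=\max\Big\{\varepsilon,\frac{\kappa w}{\sqrt L}\Big\}\le\frac14,\qquad p=\frac\varepsilon s,\qquad n=\Big\lceil\frac{16}{a^2B}\Big\rceil.$$

We have $w\sqrt n\ge\min\{1,z\sqrt n\}\ge4\varepsilon$ and $w\sqrt n\ge4\kappa w/\sqrt L$. Hence $w\sqrt n\ge4s$.

**Construction and cost.** Activate each block independently with probability $p$. On an inactive block, draw the coordinates independently from the $\mu_j$.

On an active block $I$, make the query of Lemma 4(2) with $k=\max I$, repeated $n$ times at precision $B$. Let $\bar Y$ be the average response, and put $Z_j=\operatorname{sign}(\bar Y_j-c_j)$ for $j\in I$. Under $\theta$ these bits are independent with means $\rho_j\theta_j$, where $\rho_j=2\Phi(\sqrt{nB}\,\Delta_j)-1$ is known and $\Phi$ is the standard normal distribution function. By (4),

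$$\sqrt{nB}\,\Delta_j\ge\sqrt n\,zg^{1-L}\ge\sqrt n\,w\ge4s.$$

Concavity gives $2\Phi(t)-1\ge t/2$ on $[0,1]$, so $\rho_j\ge2s$. By (2), $(1+(s/\rho_j)Z_jh_j)\mu_j$ is then a probability measure, and we draw $X_j$ from it using fresh randomness. Averaging over the bits shows that an active block has law $\bigotimes_{j\in I}(1+s\theta_jh_j)\mu_j$.

All queries are fixed before any response is seen. Since $p\le\min\{1,\varepsilon\sqrt L/(\kappa w)\}$ and $\varepsilon\sqrt{ML}\le\sqrt2\,\alpha$,

$$\mathbb ET=Mpn\le Mp+\frac{16M}{a^2B}\le\frac{\sqrt2}{\kappa}\cdot\frac{\alpha\sqrt M}{w}+\frac{16}{a^2}\cdot\frac dB.$$

**Joint accuracy.** Fix $\theta$. If $p=1$, the output is exact. Otherwise $s=\kappa w/\sqrt L$, so each block $I$ has $y:=|I|s^2\le\kappa^2\le1$.

Write $\Pi_s=\prod_{j\in I}(1+s\theta_jh_j)$. Relative to $\bigotimes_{j\in I}\mu_j$, the target block $P_I$ has density $\Pi_{ps}$, and the output block $Q_I$ has density $1-p+p\Pi_s\ge1-p$. The difference is

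$$1-p+p\Pi_s-\Pi_{ps}=\sum_{S\subseteq I,\ |S|\ge2}p\,s^{|S|}\big(1-p^{|S|-1}\big)\prod_{j\in S}\theta_jh_j.$$

By (2), the products on the right are orthogonal and have norm at most one. Using $(1-p^{k-1})^2\le(k-1)(1-p)$ and $\sum_{k\ge2}(k-1)/k!=1$, we obtain

$$\chi^2(P_I\|Q_I)\le\sum_{k\ge2}\binom{|I|}{k}p^2s^{2k}\frac{(1-p^{k-1})^2}{1-p}\le p^2\sum_{k\ge2}\frac{k-1}{k!}\,y^k\le p^2y^2\le\kappa^2\varepsilon^2|I|.$$

Both laws are products over blocks. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$2\,\mathrm{TV}(P_\theta,Q_\theta)^2\le\sum_I\mathrm{KL}(P_I\|Q_I)\le\kappa^2\varepsilon^2d=\kappa^2\alpha^2.$$

This proves the upper bound in (5).

**The three regimes.** In the first regime $L=1$ and $\kappa w\le4\kappa\varepsilon\le\varepsilon$, so $p=1$ and the sampler is repetition. In the second, $L=n=1$, which is coordinate thinning. In the third, $n=1$, which is block activation. The proof of Theorem 1 is complete. ∎

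## 5 Equivalent targets at every spacing

Let $D=1+(d-1)G$, and take the product of the spatial base laws with radii $q,q^2,\dots,q^D$. Perturb $d$ of these factors as in Section 2. The *clustered* layout perturbs coordinates $1,\dots,d$, and the *separated* layout perturbs coordinates $1,1+G,\dots,D$. Write $T_{\rm cl}$ and $T_{\rm sp}$ for their optimal costs at average TV error $\kappa\alpha$.

Following [A], we also consider the comparator oracle. It reveals only whether each coordinate of (1) exceeds a threshold chosen with the query.

**Theorem 5** (Costs of equivalent layouts). *Under the assumptions of Theorem 1, let $B>a^{-2}\varepsilon^{-2}$ and $\Lambda=1+\log(1+\varepsilon\sqrt B)$. The two layouts are Blackwell equivalent. For both the oracle (1) and the comparator oracle,*

$$T_{\rm cl}\asymp_{q,\kappa}\alpha\sqrt{\frac d{\min\{d,\Lambda\}}},\qquad T_{\rm sp}\asymp_{q,\kappa}\alpha\sqrt{\frac d{\min\{d,1+\Lambda/G\}}}.$$

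*In particular, $T_{\rm sp}\asymp_{q,\kappa}\alpha\sqrt d$ when $G\ge\Lambda$, and $T_{\rm sp}/T_{\rm cl}\asymp_{q,\kappa}\sqrt{\min\{G,\Lambda\}}$ when $\Lambda\le d$.*

*Proof.* To convert a sample of one layout into a sample of the other, move each perturbed coordinate to its new position, multiply it by the ratio of the radii, and redraw the remaining coordinates. This map does not use $\theta$, which proves equivalence.

The responses and target factors of unperturbed coordinates have known laws. A protocol can simulate or ignore those responses, and append or delete those output coordinates, without increasing its cost or error. The layouts therefore have the costs of the $d$-dimensional spatial family with spacings $1$ and $G$, and Theorem 1 applies.

Comparator bits can be computed from (1), so the lower bounds transfer. The upper bounds transfer because $n=1$ here, and the sampler then uses only comparisons with $c_j$. ∎

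The case $G\ge\Lambda$ gives [A, Theorem 3]. For $G=o(\Lambda)$, an upper bound appears in [A, Appendix K], and Theorem 5 supplies the matching converse. When $\Lambda\le d$, the cost ratio diverges exactly when both $G$ and $\Lambda$ do.

## 6 Related work

The model and the rates at $G=1$ are due to [A], which contains the only earlier proof we know. Our sampler combines its three constructions. Midpoint thresholding, the tilted output kernel, and the cancellation produced by $ps=\varepsilon$ all come from there, as do the rescaling and simulation arguments in Section 5. Our error calculation is shorter because it places the output density in the denominator of $\chi^2$, where the bound $1-p$ is available.

Xun & Price (2026) and Wang & Zhang (2026) prove query lower bounds for scores with global error guarantees, and Liu (2026) treats finite-bit responses. Acharya et al. (2023) bound the coordinatewise information in interactive transcripts for estimation problems. We use none of these results.

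The tools of Section 3 are established ones. Bounded products of the form $\prod_k(1+\mathrm iu_k)$ go back to Salem & Zygmund (1947); Blei (2018) gives an account of Riesz products as bounded interpolants. Smirnov (2026) bounds the TV distance between Bernoulli products from below through the modulus and argument of a complex product, much as in Lemma 3. The posterior mean under Gaussian observations is the basic martingale of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2021), and Girish et al. (2023) use related martingales to analyze communication protocols. Our contribution is to combine a nested Riesz product with the product posterior, which reduces the converse to (6) and (7).

## 7 Conclusion

An accurate sampler must move the posterior mean by order $\alpha\sqrt M$, as measured by $\Psi$. First and second moments of the increments limit this motion and give the two terms in (5). A sampler on the same blocks attains their sum. This proves Theorems 1 and 3 of [A] in full and extends both to every spacing. We have not revisited the auxiliary results of [A] on capacity, low-precision comparators, cumulative precision or alternative interfaces.

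## AI use statement

An AI system developed the proofs and wrote this paper.

## A Smoothed scores and their envelope

*Proof of Lemma 4.* For independent $V\sim\mu_j$ and $\zeta\sim\mathcal N(0,1)$, let $H_j(x)=\mathbb E[h_j(V)\mid V+\sigma\zeta=x]$. The $j$th smoothed factor is the smoothed base density times $1+\varepsilon\theta_jH_j$. Taking half the difference of its two normalized scores gives

$$\Delta_j(x,\sigma)=\frac{\varepsilon\,\sigma H_j'(x_j)}{1-\varepsilon^2H_j(x_j)^2}.\tag{8}$$

The denominator lies in $[3/4,1]$ because $|H_j|\le2$. Put $A_j=\max_x\sigma|H_j'(x)|$.

In the Fourier family, the conditional law of $V$ is $\mathcal N(x/(1+\sigma^2),\lambda^2)$ with $\lambda=\sigma/\sqrt{1+\sigma^2}$. With $u_j=r_j\lambda$,

$$H_j(x)=e^{-u_j^2/2}\cos\frac{r_jx}{1+\sigma^2}-e^{-r_j^2/2},\qquad A_j=\sqrt{1-\lambda^2}\;u_je^{-u_j^2/2}.$$

In the spatial family, $h_j\mu_j=\frac12\mathcal N(r_j,r_j^2)-\frac12\mathcal N(-r_j,r_j^2)$, and smoothing adds $\sigma^2$ to both variances. With $u_j=r_j/\sigma$,

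$$H_j(x)=\tanh\frac{r_jx}{r_j^2+\sigma^2},\qquad A_j=\frac{u_j}{1+u_j^2}.$$

In both cases $u_j=g^{j-k}$ for a real $k$ depending continuously on $\sigma$, and $A_j\le\min\{u_j,1/u_j\}=g^{-|j-k|}$. Together with (8), this proves part 1.

For part 2, choose $\sigma$ so that $u_k=1$. This means $\lambda=1/r_k\le1/q$ in the Fourier family and $\sigma=r_k$ in the spatial family. For $j\le k$ we have $u_j=g^{j-k}\le1$, and both formulas give $A_j\ge au_j$. Choose each $x_j$ with $\sigma H_j'(x_j)=A_j$ and apply (8). ∎

## B The bounded test function

*Proof of Lemma 3.* The product defining $f_N$ equals $Re^{\mathrm i\varphi}$, where

$$1\le R\le(1+1/N)^{N/2}<2,\qquad\varphi=\sum_k\arctan(u_k/\sqrt N).$$

Thus $f_N(u)=\frac12R\sin\varphi$, and $|\varphi|\le\tau$ gives the upper bound.

Suppose the entries are nonnegative and $\tau\le1$. Concavity of $\arctan$ on $[0,1]$ gives $\pi\tau/4\le\varphi\le1$. Hence $\sin\varphi\ge2\varphi/\pi\ge\tau/2$, and $f_N(u)\ge\tau/4$. ∎

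## C The posterior under adaptive queries and stopping

*Proof of Lemma 2.* On $\{t\le T\}$, put $\beta_{t,j}=\sqrt{b_t}\,\Delta_j(x_t,\sigma_t)$, which is $\mathcal F_{t-1}$-measurable. By (3), observing $Y_t$ is equivalent to observing

$$\xi_{t,j}=\sqrt{b_t}\,\big(Y_{t,j}-c_j(x_t,\sigma_t)\big)=\beta_{t,j}\Theta_j+\zeta_{t,j},\qquad j\in[d].$$

Since $\theta_j^2=1$, the likelihood of this observation given the past is proportional, as a function of $\theta$, to $\prod_j\exp(\theta_j\beta_{t,j}\xi_{t,j})$. By Bayes' rule and induction on $t$, the posterior given $\mathcal F_t$ is a product measure with means

$$m_{t,j}=\tanh\sum_{t'\le\min\{t,T\}}\beta_{t',j}\xi_{t',j}.$$

The events $\{T=t\}\in\mathcal F_t$, $t\ge0$, partition the sample space up to a null set, so the same description holds at time $T$.

Now fix $t,j$ and drop these subscripts from $\beta$ and $\xi$. Since $\tanh$ is 1-Lipschitz and bounded by one, $|\eta_{t,j}|\le\min\{2,|\beta\xi|\}$. Also $\mathbb E[\xi^2\mid\mathcal F_{t-1}]=1+\beta^2$. Therefore

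$$\mathbb E[\eta_{t,j}^2\mid\mathcal F_{t-1}]\le\min\{4,\;\beta^2+\beta^4\}\le4\beta^2\le4B\,\Delta_j(x_t,\sigma_t)^2.\qquad∎$$
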